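\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\bs X}
\newcommand{\U}{\bs U}
\newcommand{\V}{\bs V}
\newcommand{\G}{\bs G}
\newcommand{\K}{\bs K}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\e}{\bs e}
\newcommand{\bu}{\bs u}
\newcommand{\bXi}{\bs\Xi}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\bigO}{\mathcal O}
\newcommand{\si}{\sigma_{\mathrm{init}}}
\newcommand{\Lf}{\Lambda_{\mathrm f}}

\begin{document}

\title{An Exponential Slowdown of Constant-Step Zeroth-Order Riemannian Gradient Descent on a Fixed-Rank Least-Squares Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
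\maketitle

\begin{abstract}
Zeroth-order Riemannian gradient descent (ZO-RGD) trains a fixed-rank adapter from two loss evaluations per step, and its known guarantee is a sublinear stationarity bound. For Euclidean zeroth-order methods, such bounds improve to linear convergence on well-conditioned least squares. We show that this improvement fails for ZO-RGD. Our example is a linear layer with a bias, fitted to two noiseless data points, and its Hessian is an orthogonal projector. For an absolute constant $\kappa>0$, consider an $m\times n$ layer with $3n/2\le m\le10n$, a rank $r\le\kappa n$, and an accuracy $e^{-\kappa n}\le\varepsilon\le1/10$. On a single instance, for every constant learning rate and every initialization scale, the loss of ZO-RGD stays above $\varepsilon$ for $\lfloor\kappa n/\varepsilon\rfloor$ steps with probability at least $1-e^{-\kappa n}$. For square layers the same holds at learning rates up to $r/n^2$. With constant probability, full-parameter MeZO solves this instance in $\bigO(n\log(1/\varepsilon))$ steps, and exact Riemannian gradient descent with a suitable initialization scale solves it in $\bigO(\log(n/\varepsilon))$ steps. At the smallest admissible accuracy the gap is exponential in $n$.
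\end{abstract}

\begin{IEEEkeywords}
Zeroth-order optimization, Riemannian optimization, fixed-rank matrix manifold, low-rank adaptation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{arge} language models can be fine-tuned with forward passes alone. Zeroth-order (ZO) methods such as MeZO~\cite{malladi} probe the loss along one random direction per step and store no activations. Their theory follows a familiar pattern: a ZO method matches the rate of its first-order counterpart up to a factor of the dimension~\cite{nesterov} or of the effective rank of the Hessian~\cite{malladi}. In particular, it converges linearly on well-conditioned noiseless least squares.

Wang \emph{et al.}~\cite{wang} combined this approach with low-rank adaptation~\cite{hu}. Their method, ZO-RGD, keeps each weight update on a fixed-rank manifold, draws an isotropic probe in the tangent space, and retracts by a truncated singular value decomposition (SVD). The mean of the estimator is aligned with the Riemannian gradient, and the law of the probe does not depend on the singular values of the adapter. Under a regularity assumption on the trajectory, they prove a stationarity bound that decays as $1/T$ when minibatch noise and finite-difference bias are absent.

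These properties suggest a stronger theorem. Riemannian gradient descent (RGD) converges linearly on well-conditioned low-rank problems~\cite{wei}, so one might expect ZO-RGD to do so too, at the price of a dimension factor. The natural test is a convex quadratic loss whose nonzero Hessian eigenvalues are all equal.

In this paper, we construct such a loss on which ZO-RGD needs $\Omega(n/\varepsilon)$ steps to reach accuracy $\varepsilon$, while MeZO and RGD depend on $\varepsilon$ only logarithmically. The cause is probe noise in directions that the data never excite. In Euclidean space this noise is harmless. On the manifold it shares a column space with the useful part of the adapter, so the method must rotate all accumulated noise in order to fit a new output direction. A larger learning rate pushes harder, but it deposits proportionally more noise, and the two effects cancel.

\subsection{Related Work}

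Upper bounds for Riemannian ZO methods are given in~\cite{li,ma,wang}, and in~\cite{taminiau} for finite differences along a full tangent basis. The closest work is~\cite{wang}, whose algorithm we analyze without modification.

Oracle lower bounds for ZO optimization cover stochastic convex~\cite{duchi}, nonconvex~\cite{xia}, and smooth strongly convex~\cite{wu} objectives. Bounds of this kind apply to all methods, so they cannot separate ZO-RGD from MeZO. An algorithm-specific bound for constant-step Euclidean ZO descent on quadratics appears in~\cite{batch}, and it is logarithmic in the accuracy. We are not aware of an earlier lower bound that separates a Riemannian ZO method from its exact-gradient version by a factor superpolynomial in the dimension.

For first-order low-rank methods, fast convergence of RGD is established in~\cite{wei,hou}. Factorized gradient descent can slow down exponentially when the rank is overspecified~\cite{xiong}. Our example needs no excess rank, since it includes $r=1$.

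The mechanism has first-order precedents. Gradient flows of symmetric losses obey conservation laws~\cite{du}, which finite steps and noise break~\cite{kunin}. Norm growth lowers the effective learning rate of scale-invariant weights~\cite{arora}, and a large initialization freezes features~\cite{chizat}. We identify such a law for RGD on fixed-rank manifolds and prove that tangent probes violate it enough to stall the method.

\subsection{Contributions}

All three results below concern $m\times n$ layers with $n\le m\le10n$, ranks $r\le\kappa n$, and accuracies $e^{-\kappa n}\le\varepsilon\le1/10$.

1) We give an explicit least-squares instance on which ZO-RGD needs more than $\kappa n/\varepsilon$ steps, except with probability $e^{-\kappa n}$. The bound holds for every initialization scale. It holds for every constant learning rate if $m\ge3n/2$, and otherwise for learning rates up to $r/n^2$, which include the one prescribed in~\cite{wang}.

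2) On the same instance we prove linear convergence of MeZO, of a rank-$r$ ZO method with a fixed row space, and of suitably initialized exact RGD. Hence the slowdown is not forced by ZO access, by the rank constraint, or by the retraction.

3) We show that the singular values of the stalled adapter are bounded below and lie within a factor $8$ of each other. The failure is therefore unrelated to the rank-deficient boundary of the manifold.

\subsection{Organization and Notation}

Section~\ref{sec:construction} recalls ZO-RGD and defines the instance. Section~\ref{sec:theory} analyzes the baselines and states the lower bound, which the Appendix proves. Section~\ref{sec:discussion} discusses its scope, and Section~\ref{sec:conclusion} concludes.

Vectors and matrices are set in bold. We write $\|\cdot\|$, $\|\cdot\|_\F$, and $\|\cdot\|_2$ for the Euclidean, Frobenius, and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. Singular values $\sigma_i(\cdot)$ are in decreasing order. The symbols $\bigO(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

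\section{Proposed Construction}
\label{sec:construction}

\subsection{Zeroth-Order Riemannian Gradient Descent}

Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$. Its dimension is $d=r(m+n-r)$, and we set $c=mn/d\ge1$. If $\U$ and $\V$ are orthonormal bases of the column and row spaces of $\X\in\mathcal M_r$, the projection onto the tangent space at $\X$ is
\begin{equation}
P_{\X}(\bs Z)=\U\U^\top\bs Z+(\bs I-\U\U^\top)\bs Z\V\V^\top .
\label{eq:proj}
\end{equation}
Let $\mathcal H_r$ denote the rank-$r$ truncated SVD.

We use Algorithm~1 of~\cite{wang} with one matrix block $\X$ and one bias vector $\bs b\in\R^m$. It starts from $\bs b_0=\bs 0$ and $\X_0=\si\U_0\V_0^\top$, where $\si>0$ and $\U_0,\V_0$ span uniformly random $r$-dimensional subspaces. Step $t$ draws standard Gaussian $\bs Z_t\in\R^{m\times n}$ and $\z_t\in\R^m$ and forms
\begin{equation}
\bXi_t=\sqrt d\,P_{\X_t}(\bs Z_t)/\|P_{\X_t}(\bs Z_t)\|_\F .
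\end{equation}
The normalized probe of~\cite{wang} is $\sqrt c\,\bXi_t$. Let $\hat s_t$ be the central difference quotient of the loss along $(\sqrt c\,\bXi_t,\z_t)$. With a constant learning rate $\eta>0$, the update is
\begin{equation}
\X_{t+1}=\mathcal H_r(\X_t-\eta\hat s_t\sqrt c\,\bXi_t),\quad
\bs b_{t+1}=\bs b_t-\eta\hat s_t\z_t .
\label{eq:zorgd}
\end{equation}

\subsection{Problem Formulation}

Throughout, $\kappa>0$ is a sufficiently small absolute constant.

\begin{assumption}[Dimensions and accuracy]
\label{ass:dims}
The parameters satisfy $n\le m\le10n$, $1\le r\le\kappa n$, and $e^{-\kappa n}\le\varepsilon\le1/10$.
\end{assumption}

Fix any unit vectors $\x\in\R^n$ and $\hat\y,\bs b_*\in\R^m$, and set $\tau=\sqrt{8\varepsilon}$ and $\y=\tau\hat\y$. We fit a linear layer with weight $\X$ and bias $\bs b$ to the two input--output pairs $(\pm\x,\bs b_*\pm\y)$. Half the mean squared error is
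\begin{equation}
f(\X,\bs b)=\tfrac12\|\bs b-\bs b_*\|^2+\phi(\X),\quad
\phi(\X)=\tfrac12\|\X\x-\y\|^2 .
\label{eq:loss}
\end{equation}
Its Hessian is an orthogonal projector of rank $2m$, and $\|\nabla f\|^2=2f$. The minimum value $0$ is attained on $\mathcal M_r\times\R^m$. The smoothness and oracle assumptions of~\cite{wang} hold with smoothness constant $1$, zero third derivative, and no minibatch noise.

Write $f_t=f(\X_t,\bs b_t)$, $\e_t=\bs b_t-\bs b_*$, and $\G_t=P_{\X_t}(\nabla\phi(\X_t))$, where $\nabla\phi(\X)=(\X\x-\y)\x^\top$. Central differences are exact on quadratics, so every query radius gives
\begin{equation}
\hat s_t=\langle\e_t,\z_t\rangle+\sqrt c\,\langle\G_t,\bXi_t\rangle .
\label{eq:scalar}
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

\subsection{Conservation Law and Linear Rates of the Baselines}

Let $\bs\Pi=\bs I-\x\x^\top$. The loss does not depend on $\X\bs\Pi$. Exact Riemannian steps do change this part of the adapter, but to first order they only rotate it.

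\begin{proposition}[Conservation of the unobserved Gram matrix]
\label{prop:conserve}
Let $\bs N(\X)=\bs\Pi\X^\top\X\bs\Pi$ and $\G=P_{\X}(\nabla\phi(\X))$. For every $\X\in\mathcal M_r$ and $\gamma>0$,
\begin{equation}
\|\bs N(\mathcal H_r(\X-\gamma\G))-\bs N(\X)\|_2\le\gamma^2\|\G\|_\F^2 .
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:proj}, $\X^\top\G\bs\Pi=\X^\top\nabla\phi(\X)\bs\Pi=\bs 0$. Hence $\K=\X-\gamma\G$ satisfies $\bs N(\K)=\bs N(\X)+\gamma^2\bs N(\G)$. The discarded part $\bs E=\K-\mathcal H_r(\K)$ satisfies $\|\bs E\|_\F\le\|\K-\X\|_\F$ and $\bs N(\mathcal H_r(\K))=\bs N(\K)-\bs N(\bs E)$. The change is thus a difference of two positive semidefinite matrices, each of norm at most $\gamma^2\|\G\|_\F^2$.
\end{proof}

We need two bounds on the initial overlap $p=(n/r)\|\V_0^\top\x\|^2$. It is distributed as the average of $n\theta_1^2,\ldots,n\theta_r^2$ for a uniform unit vector $\bs\theta\in\R^n$, so $\E p=1$. If $p<u$, at least half of these terms are below $2u$. Since $\sqrt n\theta_1$ has density at most $1/\sqrt{2\pi}$, Markov's inequality gives $\Pr(p<u)\le3\sqrt u$. Therefore
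\begin{equation}
\Pr(p>20)\le0.05,\qquad\Pr(p<10^{-4})\le0.03 .
\label{eq:overlap}
\end{equation}
The same bounds hold for $(m/r)\|\U_0^\top\hat\y\|^2$.

The first two baselines replace the probe $\sqrt c\,\bXi_t$ in~\eqref{eq:zorgd} and omit $\mathcal H_r$. MeZO uses $\bs Z_t$ itself. The \emph{fixed-row-space method} uses $\sqrt{n/r}\,\bs Z_t\V_0\V_0^\top$, in the spirit of~\cite{lorafa,lozo}. Its iterates have rank at most $r$.

\begin{proposition}[Linear rates of two ZO baselines]
\label{prop:mezo}
Let $p=1$ for MeZO and $p=(n/r)\|\V_0^\top\x\|^2$ for the fixed-row-space method. If $\eta\le1/((m+2)(1+p))$, then
\begin{equation}
\E[f_t\mid\U_0,\V_0]\le(1-\eta\min\{1,p\})^tf_0 .
\end{equation}
\end{proposition}

\begin{proof}
The residual $\bs w=(\bs b-\bs b_*,\X\x-\y)$ satisfies $\|\bs w\|^2=2f$. It evolves as $\bs w_+=\bs w-\eta\langle\bs w,\bs\zeta\rangle\bs\zeta$, where $\bs\zeta\sim\mathcal N(\bs 0,\bs D)$ and $\bs D=\operatorname{diag}(\bs I_m,p\bs I_m)$. Gaussian fourth moments give
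\begin{align*}
\E[\langle\bs w,\bs\zeta\rangle^2\|\bs\zeta\|^2]
&=\operatorname{tr}(\bs D)\,\bs w^\top\bs D\bs w+2\bs w^\top\bs D^2\bs w\\
&\le(m+2)(1+p)\,\bs w^\top\bs D\bs w .
\end{align*}
Hence $\E\|\bs w_+\|^2\le\|\bs w\|^2-\eta\,\bs w^\top\bs D\bs w$.
\end{proof}

Take $\si\le1$ and $\eta=1/(21(m+2))$. By~\eqref{eq:overlap} and Markov's inequality, each method reaches loss $\varepsilon$ in $\bigO(n\log(1/\varepsilon))$ steps with probability at least $0.9$.

\begin{proposition}[Linear rate of exact RGD]
\label{prop:rgd}
There are absolute constants $K$ and $C$ with the following property. Under Assumption~\ref{ass:dims}, let $\si=K\tau$, $\X_{t+1}=\mathcal H_r(\X_t-\G_t/2)$, and $\bs b_{t+1}=\bs b_t-\e_t/2$. With probability at least $0.9$, $f_t\le Cne^{-t/C}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The bias error halves at each step. The matrix iteration is homogeneous in $(\X,\y)$ and $\tau\le1$, so it suffices to bound $\phi_t=\phi(\X_t)$ for $\tau=1$. Define $a_t=\|\U_t^\top\y\|$, $\rho_t=\|\U_t^\top(\X_t\x-\y)\|$, and $\nu_t=\|\V_t^\top\x\|$. Then
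\begin{align*}
\Phi_t&\triangleq\tfrac12-\phi_t=\tfrac12(a_t^2-\rho_t^2),\\
\|\G_t\|_\F^2&=\rho_t^2+(1-a_t^2)\nu_t^2 .
\end{align*}
By~\eqref{eq:overlap}, with probability at least $0.9$ we have $\nu_0^2\le20r/n$ and $a_0^2\ge10^{-5}r/n$, so $\nu_0=\bigO(a_0)$. Take $K\ge20$ and $\kappa\le1/(20K^2)$. Then $K\nu_0\le1$ and $\phi_0\le2$.

\emph{Descent.} We show by induction that the nonzero singular values of $\X_t$ lie in $[K/2,2K]$ and that
\begin{equation}
\phi_{t+1}\le\phi_t-\|\G_t\|_\F^2/4 .
\label{eq:descent}
\end{equation}
For $m,n\ge2r$ and tangent $\bs Y$, \cite[Lemma~4]{wang} states that $\|\mathcal H_r(\X+\bs Y)-\X-\bs Y\|_\F\le2\|\bs Y\|_\F^2/\sigma_r(\X)$. The retraction error is therefore at most $\|\G_t\|_\F^2/K$. The unretracted step lowers $\phi$ by at least $\frac38\|\G_t\|_\F^2$. The residual and $\G_t$ have norm at most $2$, so retraction raises $\phi$ by at most $(2/K+2/K^2)\|\G_t\|_\F^2$. This proves~\eqref{eq:descent}. Summing it and using Proposition~\ref{prop:conserve} gives $\|\bs N(\X_{t+1})-\bs N(\X_0)\|_2\le2$. The top $r$ eigenvalues of $\bs N(\X_0)$ lie in $[K^2-1,K^2]$, and $\|\X_{t+1}\x\|\le3$. So the top $r$ squared singular values of $\X_{t+1}$ lie in $[K^2-3,K^2+11]$, which closes the induction.

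\emph{Initial phase.} Let $t_1$ be the first time with $\Phi_t\ge a_0^2/16$, and set $\Psi_t=a_0^2/8-\Phi_t$. Then $\Psi_0\le\rho_0^2/2=\bigO(K^2a_0^2)$. Suppose that $t<t_1$ and $a_t\ge a_0/2$. Then $\rho_t^2=a_t^2-2\Phi_t\ge\max\{2\Psi_t,a_t^2/2\}$, so~\eqref{eq:descent} gives $\Psi_{t+1}\le\Psi_t-\rho_t^2/4\le\Psi_t/2$. Moreover, $\|(\bs I-\U_t\U_t^\top)(\X_t-\G_t/2)\|_2\le\nu_t/2$, whence
\begin{align*}
|a_{t+1}-a_t|&\le\|(\bs I-\U_t\U_t^\top)\U_{t+1}\|_2\le\nu_t/K\\
&\le2(a_t+\rho_t)/K^2\le5\rho_t/K^2 .
\end{align*}
If $t+1<t_1$, then $\Psi_{t+1}>0$ and so $\rho_t\le2\sqrt{\Psi_t}$. The total change of $a_t$ before time $t_1$ is therefore $\bigO(\sqrt{\Psi_0}/K^2)=\bigO(a_0/K)$. For large $K$, induction gives $a_t\ge a_0/2$ for all $t<t_1$. Since $\Psi_t>a_0^2/16$ at these times, $t_1=\bigO(\log K)$.

\emph{Final phase.} We have $\nu_t\ge\|\X_t\x\|/(2K)\ge|a_t-\rho_t|/(2K)$. For $t\ge t_1$, it follows that
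\begin{align*}
4\phi_t\Phi_t&\le\rho_t^2+a_t^2(1-a_t^2)\\
&\le3\rho_t^2+2(1-a_t^2)(a_t-\rho_t)^2\le8K^2\|\G_t\|_\F^2 .
\end{align*}
Thus $\phi_t-\phi_{t+1}\ge\phi_t\Phi_t/(8K^2)$. As $\phi_t+\Phi_t=1/2$, each step divides $\phi_t/\Phi_t$ by at least $1+1/(16K^2)$. This ratio is $\bigO(n)$ at time $t_1$ and bounds $\phi_t$ from above.
\end{proof}

\subsection{Lower Bound for ZO-RGD}

The following heuristic explains the bound and is not used in its proof. The bias takes about $1/\eta$ steps to converge, and meanwhile $\hat s_t$ is of order one. The adapter performs a random walk, and its squared singular values grow to $\sigma^2\approx\eta mn/r$. By Proposition~\ref{prop:conserve}, the mean step does not remove this mass. The column space then turns toward $\y$ at rate $c\eta\tau^2/\sigma^2\approx\tau^2/(m+n)$, which does not depend on $\eta$.

\begin{theorem}[Lower bound for ZO-RGD]
\label{thm:main}
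Let Assumption~\ref{ass:dims} hold, and set $T=\lfloor\kappa n/\varepsilon\rfloor$. Run ZO-RGD on~\eqref{eq:loss} with any query radius, any $\si>0$, and any constant $\eta>0$. If $m<3n/2$, assume also that $\eta\le r/n^2$. With probability at least $1-e^{-\kappa n}$,
\begin{equation}
f_t>\varepsilon\quad\text{for all }0\le t\le T,
\label{eq:main}
\end{equation}
and every $t$ with $\max\{m/8,1/(4\eta)\}<t\le T$ satisfies
\begin{equation}
\sigma_r(\X_t)^2\ge\kappa\Bigl(\si^2+\frac{\eta mn}{r}\Bigr),\quad
\sigma_1(\X_t)\le8\sigma_r(\X_t).
\label{eq:spectrum}
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

On this instance the learning rate of~\cite[Theorem~1]{wang} is below $1/(mn)$, so it is covered for every shape in Assumption~\ref{ass:dims}. Since ZO-RGD commutes with transposition, the theorem also applies to $n\times m$ blocks with the transposed loss. The instance does not depend on $\eta$ or $\si$, so tuning them on the instance does not help.

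\begin{corollary}[Best tuned rate]
\label{cor:tuned}
Let $3n/2\le m\le10n$ and $1\le r\le\kappa n$, and let $T$ be an integer with $10\kappa n\le T\le\kappa ne^{\kappa n}$. There is an instance~\eqref{eq:loss} with the following property. Run ZO-RGD once for each entry of any fixed list of at most $e^{\kappa n/2}$ pairs $(\eta,\si)$, with repetitions allowed. With probability at least $1-e^{-\kappa n/2}$, every run satisfies $\min_{t\le T}f_t>\kappa n/T$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=\kappa n/T$ and take a union bound.
\end{proof}

For $\si\le1$ the initial loss is at most $5/2$. In this range of $T$, no guarantee for ZO-RGD can therefore bound the loss by $o(n/T)$ uniformly over least-squares problems with projector Hessians and bounded initial loss. For fixed $r$, this barrier has the order $d/T$.

\section{Discussion}
\label{sec:discussion}

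\begin{table}[!t]
\centering
\caption{Loss Evaluations to Reach Accuracy $\varepsilon$ on~\eqref{eq:loss}}
\label{tab:summary}
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Rank at most $r$ & Evaluations\\
\midrule
MeZO & no & $\bigO(n\log(1/\varepsilon))$\\
Fixed-row-space ZO & yes & $\bigO(n\log(1/\varepsilon))$\\
RGD by tangent-basis differences & yes & $\bigO(rn\log(n/\varepsilon))$\\
ZO-RGD, any constant $\eta$ & yes & $\Omega(n/\varepsilon)$\\
\bottomrule
\end{tabular}\par\vspace{3pt}
\parbox{\columnwidth}{\footnotesize Assumption~\ref{ass:dims} holds and $m\ge3n/2$. The upper bounds hold with probability at least $0.9$ for the parameters of Section~\ref{sec:theory}.}
\end{table}

\emph{Comparison.}
Table~\ref{tab:summary} collects the bounds. Its third row uses the fact that $2(d+m)$ evaluations give the exact Riemannian gradient of a quadratic. At $\varepsilon=e^{-\kappa n}$, the first three methods need polynomially many evaluations in $n$, while ZO-RGD needs at least $e^{\kappa n}$.

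There is no conflict with~\cite[Theorem~1]{wang}, which bounds the Riemannian gradient. Once $\X\x=\U\U^\top\y$, the matrix part of that gradient has norm at most $\tau^2/\sigma_r(\X)$. Inflated singular values thus make the stationarity measure small without reducing the loss. By~\eqref{eq:spectrum}, a well-conditioned adapter away from the rank-deficient boundary does not by itself indicate progress.

\emph{Limitations.}
The constant $\kappa$ is very small, so the result is asymptotic and makes no numerical prediction for the experiments in~\cite{wang}. The instance depends on $\varepsilon$, so the theorem excludes a uniform linear rate but not eventual linear convergence on a fixed instance. The theorem treats one constant learning rate shared by all parameters, as in~\cite{wang}. It does not cover schedules, separate learning rates, weight decay, or the smoothed variant ZO-RGD-S. We do not treat square layers with $\eta>r/n^2$, and we do not prove a matching upper bound for ZO-RGD.

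\section{Conclusion}
\label{sec:conclusion}

We constructed a two-point linear regression problem on which, under the conditions of Theorem~\ref{thm:main}, constant-step ZO-RGD needs $\Omega(n/\varepsilon)$ steps although MeZO and exact RGD converge linearly. Alignment of the mean step with the Riemannian gradient is therefore not enough to transfer first-order rates on fixed-rank manifolds. It remains open whether a shrinkage step that removes the accumulated probe noise can restore a uniform linear rate.

\appendix[Lower-Bound Analysis of ZO-RGD]

The loss can be small only if $\hat\y$ lies close to the column space of $\X_t$, which forces $\|\X_t^\top\hat\y\|$ to be nearly as large as $\sigma_r(\X_t)$. We show that probe noise inflates the second quantity faster than the first. Lemmas~\ref{lem:probe} and~\ref{lem:svd} describe one step, Lemma~\ref{lem:mart} controls the sums of linear terms, and Lemma~\ref{lem:bias} bounds the noise supplied by the bias.

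Let $\delta\in(0,1/100]$ be an absolute constant, small enough for the finitely many inequalities below. The constants in $\bigO(\cdot)$ depend on neither $\delta$ nor $\kappa$, and $\kappa\le\delta^4/1024$ is chosen after $\delta$. Note that $n\ge1/\kappa$. Call an event \emph{likely} if it fails with probability at most $C_\delta T(3/\delta)^re^{-n/C_\delta}$, where $C_\delta$ depends only on $\delta$. Since $T\le e^{2\kappa n}$ and $r\le\kappa n$, a fixed number of likely events hold together with probability at least $1-e^{-\kappa n}$ once $\kappa$ is small.

Let $\mathcal F_t$ be the history before step $t$, and let $\E_t$ be the conditional expectation given $\mathcal F_t$. Set
\[
\alpha_t=\eta\hat s_t,\quad h_t=-\sqrt c\,\alpha_t,\quad H_t=\sum_{j<t}h_j^2,\quad\gamma=c\eta,
\]
so that $\X_{t+1}=\mathcal H_r(\X_t+h_t\bXi_t)$. Put $\psi_t=\|\V_t^\top\x\|^2$, and decompose
\[
\bXi_t=\U_t\bs M_t\V_t^\top+\bs A_t\V_t^\top+\U_t\bs B_t^\top
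\]
with $\U_t^\top\bs A_t=\bs 0$ and $\V_t^\top\bs B_t=\bs 0$. A \emph{linear form} is a variable $\langle\bs E,\bXi_t\rangle+\langle\bs a,\z_t\rangle$ with $\mathcal F_t$-measurable coefficients and $\bs E$ tangent at $\X_t$. By~\eqref{eq:scalar}, $\alpha_t$ and $h_t$ are linear forms. Since $\bXi_t$ is isotropic on the tangent space,
\begin{align}
\E_t[h_t\langle\bs E,\bXi_t\rangle]&=-\gamma\langle\nabla\phi(\X_t),\bs E\rangle,\label{eq:mean}\\
\E_t h_t^2&=c\eta^2\|\e_t\|^2+\gamma^2\|\G_t\|_\F^2 .\label{eq:var}
\end{align}

\subsection*{Technical Lemmas}

\begin{lemma}[Probe bounds]
\label{lem:probe}
Given $\mathcal F_t$, a linear form is symmetric, and its even moments are at most those of a centered Gaussian with the same variance. Moreover, it is likely that $\|\U_0^\top\hat\y\|^2\le\delta$, $\psi_0\le\delta$, and, for all $t<T$ and $i\le r$,
\begin{gather*}
|\sigma_i(\bs A_t)^2-m|\le\delta n,\qquad|\sigma_i(\bs B_t)^2-n|\le\delta n,\\
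\|\bs M_t\|_2^2\le\delta n,\qquad h_t^2\le\delta^6n\,\E_th_t^2,\\
\|\bXi_t^\top\hat\y\|^2\le(1+\delta)n,\qquad\|\bXi_t\x\|^2\le m\psi_t+\delta n,\\
m/2\le\|\z_t\|^2\le2m,\qquad\langle\z_t,\e_t\rangle^2\le m\|\e_t\|^2/200 .
\end{gather*}
\end{lemma}

\begin{proof}
The probe $\bXi_t$ is uniform on the tangent sphere of radius $\sqrt d$. One of its coordinates has $2k$-th moment $(2k-1)!!\,d^k/\prod_{j<k}(d+2j)\le(2k-1)!!$. Adding an independent Gaussian preserves this domination. It also gives sub-Gaussian tails for $h_t$ and $\langle\z_t,\e_t\rangle$.

Before normalization, $\bs A_t$, $\bs B_t$, and $\bs M_t$ are standard Gaussian matrices of sizes $(m-r)\times r$, $(n-r)\times r$, and $r\times r$ in suitable bases. The singular values of an $N\times r$ Gaussian matrix with $N\ge r$ lie within $\sqrt r+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$~\cite{davidson}. Also, $\|P_{\X_t}(\bs Z_t)\x\|^2$ has the law of $\chi^2_r+\psi_t\chi^2_{m-r}$, and $\|P_{\X_t}(\bs Z_t)^\top\hat\y\|^2$ is stochastically dominated by $\chi^2_n$. The squared normalizing factor is $d/\chi^2_d$ with $d\ge n$, and the initial overlaps are ratios of chi-squared variables. As $r\le\kappa n$, the claims follow from chi-squared concentration and a union bound over $t$.
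\end{proof}

\begin{lemma}[Singular values after a tangent step]
\label{lem:svd}
Let $\K=\U\bs S\V^\top+\bs A\V^\top+\U\bs B^\top$, where $\U,\V$ have $r$ orthonormal columns, $\U^\top\bs A=\bs 0$, and $\V^\top\bs B=\bs 0$. Suppose that $a=\sigma_r(\bs A)$ and $b=\sigma_r(\bs B)$ are positive. For every $i\le r$,
\[
a^2+\frac{b^2\sigma_r(\bs S)^2}{\sigma_r(\bs S)^2+a^2}
\le\sigma_i(\K)^2-\sigma_i(\bs S)^2
\le\|\bs A\|_2^2+\|\bs B\|_2^2 .
\]
\end{lemma}

\begin{proof}
We have $\K^\top\K=\K^\top\U\U^\top\K+\V\bs A^\top\bs A\V^\top$ and $\U^\top\K\K^\top\U=\bs S\bs S^\top+\bs B^\top\bs B$. Two applications of Weyl's inequality give the upper bound.

For the lower bound, rotate $\U$ and $\V$ so that $\bs S$ is diagonal and nonnegative. Write the polar decompositions $\bs A=\bs Q_A|\bs A|$ and $\bs B=\bs Q_B|\bs B|$. Let $k=\sigma_i(\bs S)$. Let $\varsigma$ be the top singular value of $\bigl[\begin{smallmatrix}k&b\\a&0\end{smallmatrix}\bigr]$, with nonnegative left and right unit singular vectors $(p_1,p_2)$ and $(q_1,q_2)$. The matrices $\tilde\U=p_1\U+p_2\bs Q_A$ and $\tilde\V=q_1\V+q_2\bs Q_B$ have orthonormal columns, and
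\begin{align*}
\tilde\U^\top\K\tilde\V&=p_1q_1\bs S+p_2q_1|\bs A|+p_1q_2|\bs B|\\
&\succeq p_1q_1\bs S+(p_2q_1a+p_1q_2b)\bs I .
\end{align*}
Hence $\sigma_i(\K)\ge\varsigma$. Finally, $\varsigma^2=k^2+a^2+b^2-a^2b^2/\varsigma^2$ and $\varsigma^2\ge k^2+a^2\ge\sigma_r(\bs S)^2+a^2$.
\end{proof}

In particular, every iterate has rank $r$ almost surely. The next lemma places no upper bound on the size of $h_t$, which lets us treat unstable learning rates.

\begin{lemma}[Sums of products of linear forms]
\label{lem:mart}
Let $\theta\ge\delta^2n$, and let $\ell_t$ be linear forms. Let $v_t$ and $k_t$ be $\mathcal F_t$-measurable, with $v_t$ positive and nondecreasing, $\E_t\ell_t^2\le v_t$, and
\[
k_t\ge\max\bigl\{\E_t[h_t\ell_t]-\tfrac\theta2\E_th_t^2,\,-v_t/\theta\bigr\}.
\]
For an absolute $a_*>0$, except with probability $Te^{-a_*\delta^3n}$, all $0\le s\le t\le T$ satisfy
\[
\sum_{j=s}^{t-1}h_j\ell_j\le\sum_{j=s}^{t-1}(\theta h_j^2+k_j)+4\delta v_t .
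\]
The same holds with $\alpha_t$ in place of $h_t$.
\end{lemma}

\begin{proof}
Let $p,q$ be linear forms with variances $P$ and $Q\le a_*\le1/4$. We first show that, for small $a_*$,
\begin{equation}
\E e^{pq-p^2}\le1+\max\{\E[pq]-P/2,\,-a_*\}.
\label{eq:onestep}
\end{equation}
Lemma~\ref{lem:probe} gives $\E e^{q^2}\le(1-2Q)^{-1/2}$. Since $pq-p^2\le q^2/4$, Taylor's theorem gives
\[
e^{pq-p^2}\le1+pq-p^2+(p^2q^2+p^4)e^{q^2/4}.
\]
By H\"older's inequality, the last term has mean at most $C_1P(P+Q)$ for an absolute $C_1\ge1$. Put $P_0=1/(4C_1)$ and require $a_*\le P_0$. Then~\eqref{eq:onestep} holds for $P\le P_0$. For $P>P_0$,
\[
\E e^{-p^2}\le\E e^{-P_0p^2/P}\le1-P_0+\tfrac32P_0^2\le1-P_0/2 .
\]
Since $pq-p^2\le(q^2-p^2)/2$, the Cauchy--Schwarz inequality bounds the left side of~\eqref{eq:onestep} by $(1-2a_*)^{-1/4}(1-P_0/2)^{1/2}$. This is at most $1-a_*$ for small $a_*$.

Now fix $s$ and put $\lambda=a_*\theta/(2v_s)$. For $j\ge s$ with $v_j\le2v_s$, apply~\eqref{eq:onestep} to $p=\sqrt{\lambda\theta}\,h_j$ and $q=\sqrt{\lambda/\theta}\,\ell_j$. Here $Q\le a_*$ and $\lambda k_j\ge-a_*$, so
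\[
\E_j\,e^{\lambda(h_j\ell_j-\theta h_j^2)}\le1+\lambda k_j\le e^{\lambda k_j}.
\]
By the maximal inequality for nonnegative supermartingales, the partial sums of $h_j\ell_j-\theta h_j^2-k_j$ over these $j$ stay below $2\delta v_s$, except with probability $e^{-a_*\delta\theta}$. Take a union bound over $s<T$. Split any interval into pieces, starting a new piece whenever $v_j$ exceeds twice its value at the start of the current piece. The bounds on the pieces grow at least geometrically and sum to at most $4\delta v_t$.
\end{proof}

Define $t_0=\lceil\delta^2n\rceil$ and $t_*=\lfloor\max\{m/8,1/(4\eta)\}\rfloor$. Then $t_0\le2\delta^2n\le t_*$ and $\eta t_*\ge1/8$.

\begin{lemma}[Bias error and accumulated noise]
\label{lem:bias}
It is likely that all $t\le T$ satisfy
\begin{align}
\|\e_t\|&>1/2&&\text{if }t\le t_*,\label{eq:elow}\\
H_t&\ge c\eta^2\min\{t,t_*\}/16&&\text{if }t\ge t_0,\label{eq:Hlow}\\
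\|\e_t\|^2&\le4(1+mH_t/c).\label{eq:eup}
\end{align}
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:probe} and use
\begin{equation}
\|\e_{j+1}\|^2=\|\e_j\|^2-2\alpha_j\langle\e_j,\z_j\rangle+\alpha_j^2\|\z_j\|^2 .
\label{eq:erec}
\end{equation}
Almost surely $\e_j\ne\bs 0$, and the variables $\omega_j=\langle\z_j,\e_j\rangle/\|\e_j\|$ are independent standard Gaussians. Minimizing~\eqref{eq:erec} over $\alpha_j$ gives $\|\e_{j+1}\|^2\ge(1-2\omega_j^2/m)\|\e_j\|^2$. It is likely that $\sum_{j<m/8}\omega_j^2\le m/4$, and then $\|\e_t\|^2\ge1/2$ for $t\le m/8$.

For $t\le1/(4\eta)$, let $s\le t$ be the last time with $\|\e_s\|\ge1$. If $s<t$, then $\|\e_{s+1}\|^2\ge0.99$. Apply Lemma~\ref{lem:mart} to $\alpha_j$ and $\ell_j=2\langle\e_j,\z_j\rangle\mathbf 1\{\|\e_j\|\le1\}$, with $\theta=m/2$, $v_j=4$, and $k_j=2\eta$. Summing~\eqref{eq:erec} over $s<j<t$ gives $\|\e_t\|^2\ge0.99-2\eta t-16\delta>1/4$. This proves~\eqref{eq:elow}.

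Next apply Lemma~\ref{lem:mart} to $h_j$ and $\ell_j=0$, with $\theta=\delta^2n$, $v_j=\theta^2c\eta^2/8$, and $k_j=-(\theta c\eta^2/8)\mathbf 1\{\|\e_j\|\ge1/2\}$. This choice is admissible by~\eqref{eq:var}. For $t\le t_*$ it gives $H_t\ge c\eta^2(t-4\delta\theta)/8$, which implies~\eqref{eq:Hlow}.

Finally, put $w_j=1+mH_j/c$. Apply Lemma~\ref{lem:mart} to $\alpha_j$ and $\ell_j=-2\langle\e_j,\z_j\rangle\mathbf 1\{\|\e_j\|^2\le4w_j\}$, with $\theta=m$, $v_j=16w_j$, and $k_j=0$. If~\eqref{eq:eup} holds before time $t$, then~\eqref{eq:erec} gives $\|\e_t\|^2\le1+3mH_t/c+64\delta w_t\le4w_t$. Induction completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the likely events above and on those given by the applications of Lemma~\ref{lem:mart} below. By~\eqref{eq:elow}, $f_t>1/8>\varepsilon$ for $t\le\min\{t_*,T\}$. We may therefore assume $T>t_*$.

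\emph{Step 1: The noise scale.}
Define
\[
\Lf=\delta^2mc\eta^2t_0/16,\qquad\Lambda_t=\Lf+\si^2+mH_t .
\]
By~\eqref{eq:Hlow},
\begin{equation}
\Lf\le\delta^2\Lambda_t\quad\text{for }t\ge t_0 .
\label{eq:floor}
\end{equation}
We have $\tau^2T\le8\kappa n\le64\kappa n\eta t_*$ and $t/T\le\min\{t,t_*\}/t_*$ for $t\le T$. Hence $\gamma\tau^2t\le64\kappa nc\eta^2\min\{t,t_*\}$. For $t\le t_0$ this is at most $\delta^2\Lf$, and for $t\ge t_0$ it is at most $1024\kappa nH_t$. Therefore
\begin{equation}
\gamma\tau^2t\le\delta^2\Lambda_t\quad\text{for }t\le T,\qquad\gamma\tau^2n\le\Lf .
\label{eq:budget}
\end{equation}

\emph{Step 2: Three recursions.}
Let $R_t=\|\X_t^\top\hat\y\|^2$ and $W_t=\|\X_t\x\|^2$. For an $\mathcal F_t$-measurable unit vector $\bu$, define
\[
\ell_t(\bu)=2\langle\bu\bu^\top\X_t,\bXi_t\rangle,\qquad
\ell_t'=2\langle\X_t\x\x^\top,\bXi_t\rangle .
\]
Both coefficient matrices are tangent, and both variances are at most $4\|\X_t\|_2^2$. By~\eqref{eq:mean},
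\begin{align}
\E_t[h_t\ell_t(\bu)]&=-2\gamma(\bu^\top\X_t\x)(\bu^\top\X_t\x-\bu^\top\y),\label{eq:meanu}\\
\E_t[h_t\ell_t']&=-2\gamma(W_t-\y^\top\X_t\x).\label{eq:meanw}
\end{align}
For any matrix $\K$, truncation increases neither $\|\K^\top\hat\y\|$ nor $\|\K\x\|$. Lemma~\ref{lem:probe} thus gives
\begin{align}
R_{t+1}&\le R_t+h_t\ell_t(\hat\y)+(1+\delta)nh_t^2,\label{eq:Rrec}\\
W_{t+1}&\le W_t+h_t\ell_t'+(m\psi_t+\delta n)h_t^2,\label{eq:Wrec}
\end{align}
with $R_0,W_0\le\delta\si^2$.

To track the singular values, we choose the bases $\U_t$ recursively. Let $\bs\Gamma_t=\U_t^\top\X_t\X_t^\top\U_t$ and $\bs S_t=\U_t^\top\X_t\V_t+h_t\bs M_t$. Diagonalize $\bs S_t\bs S_t^\top=\bs O\operatorname{diag}(\sigma_i(\bs S_t)^2)\bs O^\top$. Let $\U_{t+1}$ be the matrix of ordered left singular vectors of $\X_{t+1}$, multiplied on the right by $\bs O^\top$. Then the eigenvalues of $\bs\Gamma_{t+1}-\bs S_t\bs S_t^\top$ are $\sigma_i(\X_{t+1})^2-\sigma_i(\bs S_t)^2$.

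For a fixed unit vector $\bs\xi\in\R^r$, put $q_t=\bs\xi^\top\bs\Gamma_t\bs\xi$. Then $q_0=\si^2$ and
\[
\|\bs S_t^\top\bs\xi\|^2=q_t+h_t\ell_t(\U_t\bs\xi)+h_t^2\|\bs M_t^\top\bs\xi\|^2 .
\]
Lemmas~\ref{lem:probe} and~\ref{lem:svd} give
\begin{equation}
J_t\le q_{t+1}-q_t-h_t\ell_t(\U_t\bs\xi)\le(m+n+3\delta n)h_t^2,
\label{eq:qrec}
\end{equation}
where
\begin{equation}
J_t=h_t^2\Bigl(m-\delta n+\frac{(1-\delta)n\,\sigma_r(\bs S_t)^2}{\sigma_r(\bs S_t)^2+2mh_t^2}\Bigr).
\label{eq:J}
\end{equation}
Let $\bs\xi$ range over a $\delta$-net of the unit sphere with at most $(3/\delta)^r$ points. The extreme values of $q_t$ on the net are within $2\delta\|\X_t\|_2^2$ of $\sigma_1(\X_t)^2$ and $\sigma_r(\X_t)^2$.

All remaining applications of Lemma~\ref{lem:mart} use $\theta=\delta n$ and $v_t=36\Lambda_t$. In each of them we multiply the linear form and $k_t$ by the indicator of $\|\X_t\|_2^2\le3\Lambda_t$. The error $\theta H_t+4\delta v_t$ is then $\bigO(\delta)\Lambda_t$. By~\eqref{eq:budget}, so is the sum over $j<t$ of any terms bounded by $\gamma\tau^2/\delta$.

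\emph{Step 3: Upper bounds.}
The mean~\eqref{eq:meanu} is at most $\gamma\tau^2/2$. Use this value as $k_t$ for $\ell_t(\U_t\bs\xi)$ and for $\ell_t(\hat\y)$. If the indicators equal one before time $t$, summing~\eqref{eq:qrec} gives $q_t\le(2+\bigO(\delta))\Lambda_t$ on the net. Hence
\begin{equation}
\|\X_t\|_2^2\le3\Lambda_t .
\label{eq:top}
\end{equation}
By induction,~\eqref{eq:top} holds for all $t\le T$, and the indicators can be dropped. Summing~\eqref{eq:Rrec} now gives
\begin{equation}
R_t\le nH_t+\bigO(\delta)\Lambda_t .
\label{eq:R}
\end{equation}
Steps 4 and 5 prove that, for $t_0\le t\le T$,
\begin{equation}
\sigma_r(\X_t)^2\ge\si^2+\tfrac32nH_t-\bigO(\delta)\Lambda_t .
\label{eq:goal}
\end{equation}

\emph{Step 4: Large learning rates.}
Suppose $\gamma\ge6/(\delta n)$. Since $c\le n/r$, we have $\eta>r/n^2$, so $m\ge3n/2$ by hypothesis. For $\bu=\U_t\bs\xi$, put $\rho=\bu^\top(\X_t\x-\y)$. The matrix $\bu\x^\top$ is tangent and has unit norm, so $|\rho|\le\|\G_t\|_\F$. By~\eqref{eq:meanu} and~\eqref{eq:var},
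\[
-\E_t[h_t\ell_t(\bu)]\le3\gamma\rho^2+\gamma\tau^2\le\tfrac\theta2\E_th_t^2+\gamma\tau^2 .
\]
Lemma~\ref{lem:mart} therefore applies to $-\ell_t(\U_t\bs\xi)$ with $k_t=\gamma\tau^2$. Summing~\eqref{eq:qrec} with $J_t\ge(m-\delta n)h_t^2$ gives $\sigma_r(\X_t)^2\ge\si^2+mH_t-\bigO(\delta)\Lambda_t$. This implies~\eqref{eq:goal}.

\emph{Step 5: Small learning rates.}
Suppose $\gamma<6/(\delta n)$. The mean step can now shrink singular values, but essentially only by as much as it shrinks $W_t$. By~\eqref{eq:meanu}, \eqref{eq:meanw}, and $2\tau\sqrt{W_t}\le2\delta W_t+\tau^2/\delta$, we may take
\begin{align*}
k_t&=2(1+\delta)\gamma W_t+\gamma\tau^2/\delta&&\text{for }-\ell_t(\U_t\bs\xi),\\
k_t&=-2(1-\delta)\gamma W_t+\gamma\tau^2/\delta&&\text{for }\ell_t' .
\end{align*}
The second choice is admissible because $2\gamma W_t\le36\Lambda_t/\theta$. Let $D_t=2\gamma\sum_{j<t}W_j$. Summing~\eqref{eq:Wrec} first shows that $D_t=\bigO(\Lambda_t)$, so $\delta D_t$ can be absorbed in the error. We obtain
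\begin{align}
W_t+D_t&\le m\sum_{j<t}\psi_jh_j^2+\bigO(\delta)\Lambda_t,\label{eq:WD}\\
\sigma_r(\X_t)^2&\ge\si^2+\sum_{j<t}J_j-D_t-\bigO(\delta)\Lambda_t .\label{eq:sigD}
\end{align}

We next show that each step is short. Lemma~\ref{lem:probe},~\eqref{eq:var}, and $mnc\eta^2\le16\Lf/\delta^4$ give
\[
mh_t^2\le16\delta^2\Lf\|\e_t\|^2+2\delta^6mn\gamma^2(W_t+\tau^2).
\]
Here $\Lf=\delta^2m\gamma^2t_0/(16c)\le45\delta^2\le1$, so~\eqref{eq:eup} gives $\Lf\|\e_t\|^2\le4\Lambda_t$. Also $mn\gamma^2\le360/\delta^2$, and $mn\gamma^2\tau^2\le60\Lf/\delta$ by~\eqref{eq:budget}. Hence
\begin{equation}
mh_t^2=\bigO(\delta^2)\Lambda_t .
\label{eq:short}
\end{equation}
In particular $\Lambda_{t+1}\le2\Lambda_t$, so every level $L>0$ satisfies
\begin{equation}
\sum_{j<T:\ \Lambda_j<L}mh_j^2\le2L .
\label{eq:early}
\end{equation}

Call a time $t$ \emph{regular} if $\sigma_r(\X_t)^2\ge\Lambda_t/20$. At a regular time $t<T$,~\eqref{eq:short} gives $\sigma_r(\bs S_t)\ge\sigma_r(\X_t)-|h_t|\|\bs M_t\|_2\ge\sqrt{\Lambda_t}/5$. Then~\eqref{eq:J} gives $J_t\ge(m+n-\bigO(\delta)n)h_t^2$.

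We claim that every $t\le T$ with $\Lambda_t\ge2\Lf$ is regular. Assume this for all earlier times. By~\eqref{eq:early}, $\sum_{j<t}J_j\ge(m+n)H_t-4\Lf-\bigO(\delta)\Lambda_t$. If $\Lf\le\delta\Lambda_t$, then~\eqref{eq:sigD} and~\eqref{eq:WD} with $\psi_j\le1$ give
\begin{align}
\sigma_r(\X_t)^2&\ge\si^2+(m+n)H_t-D_t-\bigO(\delta)\Lambda_t\label{eq:sharp}\\
&\ge W_t+(n/m-\bigO(\delta))\Lambda_t .\label{eq:gap}
\end{align}
By~\eqref{eq:floor} and $n/m\ge1/10$, this proves the claim when $t\ge t_0$. When $t<t_0$,~\eqref{eq:top} gives $D_t\le6\gamma t_0\Lambda_t\le72\delta\Lambda_t$. Then~\eqref{eq:sigD} with $J_j\ge(m-\delta n)h_j^2$ gives $\sigma_r(\X_t)^2\ge\Lambda_t-\Lf-\bigO(\delta)\Lambda_t$, which is at least $\Lambda_t/20$ if $\Lambda_t\ge2\Lf$. The claim follows by induction.

Consequently,~\eqref{eq:sharp} and~\eqref{eq:gap} hold at every time $j$ with $\Lf\le\delta\Lambda_j$. By~\eqref{eq:WD}, $W_j\le(1+\bigO(\delta))\Lambda_j$. At these times we therefore have
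\[
\psi_j\le\frac{W_j}{\sigma_r(\X_j)^2}\le\frac m{m+n}+\bigO(\delta).
\]
Let $t\ge t_0$. By~\eqref{eq:early} and~\eqref{eq:floor}, the other times contribute at most $2\Lf/\delta\le2\delta\Lambda_t$ to $mH_t$. So~\eqref{eq:WD} improves to $D_t\le m^2H_t/(m+n)+\bigO(\delta)\Lambda_t$. Substituting in~\eqref{eq:sharp} proves~\eqref{eq:goal}, because $m\ge n$ implies
\[
m+n-\frac{m^2}{m+n}=\frac{n(2m+n)}{m+n}\ge\frac{3n}2 .
\]

\emph{Step 6: The loss.}
Let $t_0\le t\le T$. By~\eqref{eq:floor} and $m\le10n$, $\Lambda_t\le11(\si^2+nH_t)$. Hence~\eqref{eq:R} and~\eqref{eq:goal} give
\[
\|\U_t^\top\hat\y\|^2\le\frac{R_t}{\sigma_r(\X_t)^2}\le\frac23+\bigO(\delta)<\frac34 .
\]
Since $\X_t\x$ lies in the span of $\U_t$,
\[
f_t\ge\tfrac12\|(\bs I-\U_t\U_t^\top)\y\|^2=4\varepsilon\bigl(1-\|\U_t^\top\hat\y\|^2\bigr)>\varepsilon .
\]
As $t_0\le t_*$, this proves~\eqref{eq:main}.

Finally,~\eqref{eq:goal} gives $\sigma_r(\X_t)^2\ge\Lambda_t/20$, so $\sigma_1(\X_t)\le8\sigma_r(\X_t)$ by~\eqref{eq:top}. For $t>t_*$,~\eqref{eq:Hlow} and $c\ge n/(2r)$ give $mH_t\ge mc\eta/128\ge\eta mn/(256r)$. This proves~\eqref{eq:spectrum}.
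\end{proof}

\end{document}
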